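\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}

\begin{document}
\title{A direct proof of hierarchical exact controllability for a parabolic equation with Hardy potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a result of Lin and You: the Stackelberg--Nash exact controllability to trajectories of the heat equation with a subcritical or critical Hardy potential and a $C^1$ nonlinearity $F$ with bounded derivative. We keep their weighted condition on the followers' targets and cover every geometric configuration in which their weight is defined. No observability inequality for a coupled system is used. We prescribe the state inside the leader's region and read the leader off the equation. The scalar Carleman estimate and a Neumann series then handle all these configurations at once, for all positive cost parameters. The followers form a Nash equilibrium in the linear case and a quasi-equilibrium in the semilinear case. The additional assertion that the latter is an equilibrium when $F''$ is bounded turns out to be false in dimensions $N\ge11$. We prove it for cost parameters that are large relative to the data when $N\le5$, and when $6\le N\le10$ and the Hardy coefficient is below $2N(N-3)/9$.
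\end{abstract}

\section{Introduction}

When several agents act on one diffusion process, their aims may conflict. The Stackelberg--Nash strategy ranks the agents. A leader announces its control, and the followers answer with a Nash equilibrium for their own costs. The question is whether the leader, anticipating this answer, can bring the state to a prescribed value at a prescribed time.

Hierarchical control of PDEs goes back to Lions \cite{Lions}, and D\'iaz and Lions \cite{DL} studied approximate controllability with several followers. For the heat equation, exact controllability to trajectories was proved by Araruna, Fern\'andez-Cara and Santos \cite{AFS} when the followers observe the same region. Together with Guerrero \cite{AFGS}, they treated different regions by using two Carleman weights that agree outside the leader's region. These proofs rest on an observability inequality for a forward--backward system of three equations, and so do recent extensions such as \cite{CSSV}.

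For the heat equation with the potential $\mu/|x|^2$, Baras and Goldstein \cite{BG} identified the critical value $\mu^*(N)=(N-2)^2/4$, and V\'azquez and Zuazua \cite{VZ} gave the functional setting up to that value. Null controllability was proved by Vancostenoble and Zuazua \cite{VaZ} from regions surrounding the origin, and by Ervedoza \cite{Erv} from arbitrary regions. Vancostenoble \cite{Van} refined the corresponding Carleman estimate. Lin and You \cite{LY} combined this estimate with the method of \cite{AFGS,AFS}. Their Theorems 3.3 and 4.5 are the subject of this paper; all references to \cite{LY} are to its first arXiv version.

Let $\Omega\subset\R^N$, $N\ge3$, be a bounded domain containing the origin, with $C^2$ boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $\O$, $\O_i$, $\O_{i,d}$ $(i=1,2)$ be nonempty open subsets of $\Omega$ with $\O\cap\O_{i,d}\ne\emptyset$. For $0\le\mu\le\mu^*(N)$, $y_0\in L^2(\Omega)$ and $F\in C^1(\R)$ with $F'$ bounded, consider
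\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y-\frac{\mu}{|x|^2}y=F(y)+f1_{\O}+v^11_{\O_1}+v^21_{\O_2}&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
The leader is $f\in L^2(\O\times(0,T))$. The follower $v^i\in L^2(\O_i\times(0,T))$ has a target $y_{i,d}\in L^2(\O_{i,d}\times(0,T))$, a cost parameter $\alpha_i>0$, and the cost
\[
J_i(f;v^1,v^2)=\frac12\iint_{\O_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dxdt+\frac{\alpha_i}2\iint_{\O_i\times(0,T)}|v^i|^2\,dxdt.
\]
The pair $(v^1,v^2)$ is a \emph{Nash equilibrium} for $f$ if each $v^i$ minimizes $J_i$ when the other two controls are held fixed. Let $\bar y$ be the solution of \eqref{state} with zero controls and initial value $\bar y_0\in L^2(\Omega)$. We seek a leader and an associated equilibrium such that
\begin{equation}\label{goal}
y(T)=\bar y(T).
\end{equation}
We assume one of the following conditions.
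\begin{enumerate}
\item[(G1)] $\O_{1,d}=\O_{2,d}$ and $y_{1,d}=y_{2,d}$.
\item[(G2)] Some connected component of $\O$ meets both $\O_{1,d}$ and $\O_{2,d}$ and contains an interior point of their symmetric difference.
\end{enumerate}
In \cite{LY} the second alternative is written $\O_{1,d}\cap\O\ne\O_{2,d}\cap\O$. The theorems there are stated in terms of a weight $\rho$, and (G2) is exactly the condition under which that weight exists; see Remark \ref{same}.

The idea of the proof and its scope are as follows.
\begin{enumerate}[(1)]
\item Inside $\O$ the leader can give the state any sufficiently regular shape. Where the two Carleman weights differ, we take $y-\bar y$ to be a sum of bumps which steer the followers' adjoint states. The remaining couplings act only where the weights agree, so a Neumann series removes them. The initial value is then attached by a cut-off in time. This argument (Lemma \ref{scalar} and Proposition \ref{main}) replaces the coupled observability inequality with its three cases, the Caccioppoli inequality, and the penalized minimization with its passage to the limit. The only controllability tool we quote is the Carleman estimate for a single equation.
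\item We obtain all of \cite[Theorem 3.3]{LY}, and the controllability assertion of \cite[Theorem 4.5]{LY} with followers in quasi-equilibrium, with the same weight. The existence of the controls no longer requires large $\alpha_i$.
\item The last sentence of \cite[Theorem 4.5]{LY} adds that the quasi-equilibrium is an equilibrium if $F\in W^{2,\infty}(\R)$. This cannot be proved as stated: for $N\ge11$ there may be no equilibrium for any leader, however large $\alpha_1=\alpha_2$ is (Proposition \ref{counter}). We prove it when
\begin{equation}\label{dim}
N\le5,\qquad\text{or}\qquad 6\le N\le10\ \text{ and }\ \mu<\tfrac29N(N-3),
\end{equation}
with a lower bound on the $\alpha_i$ that depends on the size of the data, including $y_0$. We do not decide the range $6\le N\le10$, $\frac29N(N-3)\le\mu\le\mu^*(N)$, nor whether the bound can be made independent of $y_0$.
\end{enumerate}

Several ingredients are borrowed. The pair of weights and the use of linear combinations of the followers' adjoint variables come from \cite{AFGS}. Lemma \ref{scalar} is the variational construction of Fursikov and Imanuvilov \cite{FI}; see \cite[Proposition 3.1]{SL} for a recent use of such a right inverse of small norm. Controlling each equation separately and then absorbing the extra controls into the state is the fictitious control method \cite{CL,GP}. Kakutani's theorem is used as in \cite{FPZ}, and the comparison of the two notions of equilibrium adapts the second-order argument of \cite{AFS}. Our contribution to the controllability proof is their combination in formula \eqref{ansatz}.

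Section 2 collects the facts about a single equation. Section 3 treats the linear case and contains the main construction. Section 4 treats the semilinear case.

We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $|\cdot|_q$ for that of $L^q(\Omega)$. Functions given on a subset of $Q$ are extended by zero. We fix a number
\[
M\ge\max\{\|F'\|_\infty,\ \alpha_1^{-1},\ \alpha_2^{-1}\}.
\]
Constants $C$ may depend on the sets, on $\mu$, $T$, $M$, and on the functions $\Psi_j$ and the parameter $\lambda$ fixed in Section 2. Constants $C_s$ may also depend on the Carleman parameter $s$.

\section{Preliminaries}

Let $V$ be the completion of $C_c^\infty(\Omega)$ for the norm given by $\|u\|_V^2=\int_\Omega(|\nabla u|^2-\mu u^2/|x|^2)\,dx$. By Hardy's inequality, $V=H_0^1(\Omega)$ if $\mu<\mu^*(N)$. Let $A=-\Delta-\mu/|x|^2$ be the positive self-adjoint operator associated with this form, and put
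\begin{gather*}
L=\partial_t+A,\qquad L^*=-\partial_t+A,\\
X=L^2(0,T;V)\cap H^1(0,T;V'),\qquad X_0=\{u\in X:u(0)=u(T)=0\}.
\end{gather*}
If $P$ is one of $L$ and $L^*$, then $P^*$ denotes the other. The first assertion below is from \cite{VZ}; the rest is the standard theory of parabolic equations given by a coercive symmetric form.

\begin{lem}[see \cite{VZ}]\label{well}
The space $V$ embeds compactly in $L^q(\Omega)$ for $1\le q<2N/(N-2)$. The space $X$ embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(Q)$. For $g\in L^2(Q)$ and $u_0\in L^2(\Omega)$, the problem $Lu=g$, $u(0)=u_0$ has a unique solution in $X$, and $\|u\|_X\le C(\|g\|+|u_0|_2)$. If $u_0=0$, then
\begin{equation}\label{energy}
\|u\|\le T\|g\|,\qquad \|Au\|^2+\sup_t\|u(t)\|_V^2\le2\|g\|^2.
\end{equation}
The same holds for $L^*$ with data at $t=T$.
\end{lem}

Integration by parts gives $\|u\|_V^2\ge\int_\Omega|\nabla u+\frac{N-2}{2}\frac{x}{|x|^2}u|^2dx$, so $V$ embeds in $H^1_{\rm loc}(\Omega\setminus\{0\})$. Hence, if $\kappa$ is smooth on $\Omega\times[0,T]$ and vanishes for $x$ outside a compact subset of $\Omega\setminus\{0\}$, multiplication by $\kappa$ is bounded on $X$, and
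\begin{equation}\label{leibniz}
(\pm\partial_t+A)(\kappa u)=\kappa(\pm\partial_t+A)u+(\pm\kappa_t-\Delta\kappa)u-2\nabla\kappa\cdot\nabla u.
\end{equation}

A dilation $(x,t)\mapsto(\ell x,\ell^2t)$ preserves the form of the problem and the numbers $\mu$ and $\alpha_i/T^2$. So, as in \cite{Erv,LY}, we may suppose that $\overline{B(0,1)}\subset\Omega$. Put $\widetilde\Omega=\Omega\setminus\overline{B(0,1)}$. A function $\Psi$, smooth away from the origin, is \emph{adapted} to an open set $\omega\Subset\widetilde\Omega$ if
\[
\Psi=\ln|x|\ \text{in }B(0,1),\quad \Psi=0\ \text{on }\Gamma,\quad \Psi>0\ \text{in }\widetilde\Omega,\quad \nabla\Psi\ne0\ \text{in }\overline\Omega\setminus(\omega\cup\{0\}).
\]
Every nonempty such $\omega$ has an adapted function \cite{Erv,FI}. Let
\[
d(x)=(1_{\O_{1,d}}(x),1_{\O_{2,d}}(x))\in\R^2,
\]
and put $r=1$ under (G1) and $r=2$ under (G2).

\begin{lem}[compare \cite{AFGS}]\label{weights}
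After a dilation, there are nonempty open sets $\omega_j\Subset\widetilde\Omega$ with adapted functions $\Psi_j$ $(1\le j\le r)$, and a compact set $K\subset\O\setminus\{0\}$ containing the $\omega_j$, such that:
\begin{enumerate}[(a)]
\item $d$ equals a constant vector $e_j$ on $\omega_j$, and the $e_j$ are linearly independent;
\item the $\Psi_j$ have the same supremum and agree outside $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Under (G1), take a ball $\omega_1\Subset(\O\cap\O_{1,d})\setminus\{0\}$ and $K=\overline{\omega_1}$, and dilate so that $\overline{B(0,1)}\subset\Omega\setminus K$.

Under (G2), let $\O'$ be the component in question. It contains a ball $\omega_1$ on which, say, $d=(1,0)$. The set $\O'\cap\O_{2,d}$ contains a ball $\omega_2$ on which $d=(1,1)$ if it meets $\O_{1,d}$, and one on which $d=(0,1)$ otherwise. After shrinking, both balls lie in a connected open set $U\Subset\O'\setminus\{0\}$. Take $K=\overline U$ and dilate as before. The compactly supported diffeomorphisms of $U$ act transitively on $U$ (see the proof of the homogeneity lemma in \cite[\S4]{Mil}). So one of them, $\Xi$, extended by the identity, satisfies $\omega_1\cap\Xi(\omega_2)\ne\emptyset$. Take $\Psi_1$ adapted to this intersection and $\Psi_2=\Psi_1\circ\Xi$.
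\end{proof}

From now on we fix any family with the properties in Lemma \ref{weights}, and set
\begin{equation}\label{rho}
\begin{gathered}
\theta=t^{-3}(T-t)^{-3},\qquad \sigma_j=s\theta\Big(e^{2\lambda\sup\Psi_j}-\tfrac12|x|^2-e^{\lambda\Psi_j}\Big),\\
\rho_j=\theta^{-1/2}e^{\sigma_j},\qquad \rho=\max_j\rho_j.
\end{gathered}
\end{equation}

\begin{remark}\label{same}
The weight $\rho$ of \cite{LY} is \eqref{rho}, built from a family of this kind. For $r=2$ such a family exists only under (G2). Indeed, suppose that no component of $\O$ meets both $\omega_1$ and $\omega_2$. The function equal to $\Psi_2$ on the components meeting $\omega_1$, and to $\Psi_1$ elsewhere, is then smooth in $\widetilde\Omega$ without critical points. This is impossible, since it has a positive interior maximum. So some component meets both sets, and (a) gives (G2).
\end{remark}

We use the following part of the Carleman estimate of Ervedoza and Vancostenoble; the full inequality is recalled in \cite[(2.4)]{LY}. The versions for $L$ and $L^*$ are equivalent because $\theta(T-t)=\theta(t)$.

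\begin{lem}[see \cite{Erv,Van}]\label{carleman}
There are open sets $\omega_j'\Subset\omega_j$ and, for each sufficiently large $\lambda$, constants $C$ and $s_0\ge1$ such that
\[
s\iint_Q\theta e^{-2\sigma_j}\big(\xi^2+1_{\omega_j}|\nabla\xi|^2\big)\,dxdt\le C\iint_Qe^{-2\sigma_j}\big(|P\xi|^2+s^3\theta^31_{\omega_j'}\xi^2\big)\,dxdt
\]
for all $s\ge s_0$, $P\in\{L,L^*\}$ and $\xi\in X$ with $P\xi\in L^2(Q)$.
\end{lem}

We fix such a $\lambda$, large enough that $\sigma_j\ge s\theta$. Then $\rho_j\ge1$. The next lemma gives a controlled solution that is small in the same weighted norm as the source, with a control regular enough to be used as a state.

\begin{lem}\label{scalar}
Let $s\ge s_0$, $1\le j\le r$ and $P\in\{L,L^*\}$. There is a linear map $g\mapsto(u,h)\in X_0\times X_0$, defined for $\rho_jg\in L^2(Q)$, such that $Pu=g+h$, the function $h$ vanishes for $x$ outside a compact subset of $\omega_j$, and
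\[
\|\rho_ju\|\le Cs^{-1/2}\|\rho_jg\|,\qquad \|u\|_X+\|h\|_X+\|P^*h\|\le C_s\|\rho_jg\|.
\]
\end{lem}

\begin{proof}
By time reversal we may take $P=L$. Choose $0\le\zeta\in C_c^\infty(\omega_j)$ with $\zeta=1$ on $\omega_j'$, and put $\kappa=s^3\theta^3e^{-2\sigma_j}\zeta$. On $W=\{\xi\in X:L^*\xi\in L^2(Q)\}$ define
\[
\|\xi\|_W^2=\iint_Q\big(e^{-2\sigma_j}|L^*\xi|^2+\kappa\xi^2\big)\,dxdt.
\]
Lemma \ref{carleman} gives
\begin{equation}\label{coercive}
\|\rho_j^{-1}\xi\|+\|\rho_j^{-1}1_{\omega_j}\nabla\xi\|\le Cs^{-1/2}\|\xi\|_W.
\end{equation}
The functions $\kappa$, $\kappa_t$, $\nabla\kappa$ and $\Delta\kappa$ are bounded by $C_se^{-\sigma_j}$, and $e^{-\sigma_j}\le C\rho_j^{-1}$ because $\theta$ is bounded below. Also $\kappa\xi\in X_0$. Hence \eqref{leibniz}, \eqref{coercive} and Lemma \ref{well} yield
\[
\|\rho_je^{-2\sigma_j}L^*\xi\|\le C\|\xi\|_W,\qquad \|\kappa\xi\|_X\le C\|L^*(\kappa\xi)\|\le C_s\|\xi\|_W.
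\]
So the map $\xi\mapsto(e^{-2\sigma_j}L^*\xi,-\kappa\xi)$ extends, with these bounds, to the Hilbert completion of $W$.

By \eqref{coercive}, the functional $\xi\mapsto\iint_Qg\xi$ has norm at most $Cs^{-1/2}\|\rho_jg\|$. Let $(u,h)$ be the image of its Riesz representative under the extended map. The bounds on $\rho_ju$ and on $h$ follow, and
\[
\iint_QuL^*\xi\,dxdt=\iint_Q(g+h)\xi\,dxdt\qquad\text{for all }\xi\in W.
\]
Let $\tilde u\in X$ solve $L\tilde u=g+h$, $\tilde u(0)=0$. Integration by parts gives $\iint_Q(u-\tilde u)L^*\xi=\int_\Omega\tilde u(T)\xi(T)$. The pair $(L^*\xi,\xi(T))$ ranges over all of $L^2(Q)\times L^2(\Omega)$, so $u=\tilde u$ and $u(T)=0$. Lemma \ref{well} now bounds $\|u\|_X$.
\end{proof}

\section{The linear case}

Here and in Section 4 we write $z=y-\bar y$, $z_0=y_0-\bar y_0$ and $z_{i,d}=(y_{i,d}-\bar y)1_{\O_{i,d}}$. The condition imposed on the targets in \cite{LY} is
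\begin{equation}\label{ass}
E:=|z_0|_2+\|\rho z_{1,d}\|+\|\rho z_{2,d}\|<\infty.
\end{equation}

\subsection{The Nash equilibrium}

\begin{pro}\label{nash}
Let $F\equiv0$. A pair $(v^1,v^2)$ is a Nash equilibrium if and only if
\begin{equation}\label{follower}
v^i=-\alpha_i^{-1}\phi^i1_{\O_i},\qquad i=1,2,
\end{equation}
where $L^*\phi^i=z1_{\O_{i,d}}-z_{i,d}$ and $\phi^i(T)=0$. If $\alpha_1,\alpha_2>2T^2$, every leader $f$ has exactly one equilibrium, which is a continuous affine function of $f$.
\end{pro}

\begin{proof}
The cost $J_i$ is convex and quadratic in $v^i$, with gradient $\alpha_iv^i+\phi^i1_{\O_i}$. This gives \eqref{follower}. Its right-hand side is a continuous affine function of $(f,v^1,v^2)$. By \eqref{energy}, applied to $z$ and then to $\phi^i$, its Lipschitz constant in $(v^1,v^2)$ for the norm $\max_i\|v^i\|$ is at most $2T^2/\min_i\alpha_i$. The contraction principle finishes the proof.
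\end{proof}

\subsection{The optimality system}

With a view to Section 4, we allow potentials $a,b\in L^\infty(Q)$ bounded by $M$, and consider
\begin{equation}\label{opt}
\begin{cases}
Lz=az+f1_\O-\sum_{i=1}^2\alpha_i^{-1}\phi^i1_{\O_i},&z(0)=z_0,\\
L^*\phi^i=b\phi^i+z1_{\O_{i,d}}-z_{i,d},&\phi^i(T)=0,\quad i=1,2.
\end{cases}
\end{equation}
Under either (G1) or (G2), the vectors $d$ and $(z_{1,d},z_{2,d})$ take their values in the span of the $e_j=(e_j^1,e_j^2)$. Define $m_j$, $q_j$ and $c_j$ by
\[
d=\sum_{j=1}^rm_je_j,\qquad (z_{1,d},z_{2,d})=\sum_{j=1}^rq_je_j,\qquad c_j=\sum_{i=1}^2\alpha_i^{-1}e_j^i1_{\O_i}.
\]
Then $|m_j|+|c_j|\le C$ and $\|\rho_jq_j\|\le CE$, and Lemma \ref{weights}(a) gives
\begin{equation}\label{delta}
m_j=\delta_{jk}\quad\text{on }\omega_k.
\end{equation}
We look for $(\phi^1,\phi^2)$ in the form $\sum_jp_je_j$. The equations in \eqref{opt} hold if
\begin{equation}\label{reduced}
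\begin{cases}
Lz=az-\sum_{j=1}^rc_jp_j+f1_\O+g_0,\\
L^*p_j=bp_j+m_jz+g_j,\qquad 1\le j\le r,
\end{cases}
\end{equation}
with $g_0=0$ and $g_j=-q_j$. We shall solve \eqref{reduced} for every source in the Banach space
\[
Y=\Big\{g=(g_0,\dots,g_r):\ \|g\|_Y:=\sum_{j=0}^r\|\rho_jg_j\|<\infty\Big\},\qquad\text{where }\rho_0:=\rho_1.
\]

\subsection{Null controllability}

\begin{pro}\label{main}
Assume {\rm(G1)} or {\rm(G2)}. There is $s_1\ge s_0$, depending on $a$, $b$ and the $\alpha_i$ only through $M$, with the following property. If $s\ge s_1$ and \eqref{ass} holds, there are a leader $f$ and a solution of \eqref{opt} such that
\begin{equation}\label{bound}
z(T)=0,\qquad \|f\|+\|z\|_X+\|\phi^1\|_X+\|\phi^2\|_X\le C_sE.
\end{equation}
\end{pro}

\begin{proof}
\textbf{Step 1.} \emph{For each $g\in Y$, system \eqref{reduced} has a solution $(f,z,p)$ with $z,p_j\in X_0$ and norms at most $C_s\|g\|_Y$.}

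Let $G\in Y$, to be chosen. Apply Lemma \ref{scalar} to $G_0$ with the operator $L$ and the weight $\rho_1$, and to each $G_j$, $j\ge1$, with $L^*$ and $\rho_j$. This gives
\[
Lu_0=G_0+h_0,\qquad L^*u_j=G_j+h_j\quad(1\le j\le r).
\]
Fix a function $\eta$ with $1-\eta\in C_c^\infty(\O\setminus\{0\})$ and $\eta=0$ on $K$. Set
\begin{equation}\label{ansatz}
z=\eta u_0+\sum_{j=1}^rh_j,\qquad p_j=u_j.
\end{equation}
These functions lie in $X_0$. Since $\eta h_0=0$, formula \eqref{leibniz} gives
\[
Lz=\eta G_0-2\nabla\eta\cdot\nabla u_0-u_0\Delta\eta+\sum_{j=1}^rLh_j.
\]
Thus $\|Lz\|\le C_s\|G\|_Y$, and outside $\O$ we have $z=u_0$ and $Lz=G_0$. Inside $\O$ we take the first equation of \eqref{reduced} as the definition of the leader:
\[
f=\Big(Lz-az+\sum_{j=1}^rc_jp_j-g_0\Big)1_\O.
\]
By \eqref{delta}, $m_jz=m_j\eta u_0+h_j$, so $h_j$ cancels from the equation for $p_j$. Therefore \eqref{reduced} holds as soon as $G=g+\mathcal TG$, where
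\[
(\mathcal TG)_0=\Big(au_0-\sum_{j=1}^rc_ju_j\Big)1_{\Omega\setminus\O},\qquad (\mathcal TG)_j=bu_j+m_j\eta u_0.
\]
The functions $1_{\Omega\setminus\O}$ and $\eta$ vanish on $K$, and all the $\rho_j$ coincide outside $K$. Hence
\[
\|\mathcal TG\|_Y\le C\sum_{j=0}^r\|\rho_ju_j\|\le Cs^{-1/2}\|G\|_Y.
\]
Choose $s_1$ so that $Cs_1^{-1/2}\le\frac12$, and take $G=\sum_{n\ge0}\mathcal T^ng$. Then $\|G\|_Y\le2\|g\|_Y$, and the claim follows.

\textbf{Step 2.} \emph{The initial value.}
On a short interval $(0,\delta)$, consider \eqref{reduced} with $f=0$, $g=0$, $z(0)=z_0$ and $p_j(\delta)=0$. Freezing the right-hand sides defines an affine map of $L^2(\Omega\times(0,\delta))^{r+1}$, whose Lipschitz constant is at most $C\delta$ by \eqref{energy}. Fix $\delta<T$ with $C\delta\le\frac12$. We obtain a solution $(z^*,p^*)$ whose norm in $X$, taken over $(0,\delta)$, is at most $C|z_0|_2$.

Let $\chi(t)$ be smooth, equal to $1$ for $t\le\delta/3$ and to $0$ for $t\ge2\delta/3$. Then $(\chi z^*,\chi p^*)$ solves \eqref{reduced} on $(0,T)$ with $f=0$ and source
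\[
g^*=\chi'\,(z^*,-p_1^*,\dots,-p_r^*).
\]
The weights are bounded on the support of $\chi'$, so $\|g^*\|_Y\le C_s|z_0|_2$. Add the solution given by Step 1 for the source $(0,-q_1,\dots,-q_r)-g^*$. The sum satisfies $z(0)=z_0$ and $z(T)=p_j(T)=0$, and so gives \eqref{opt} and \eqref{bound}.
\end{proof}

\begin{thm}\label{linear}
Let $F\equiv0$ and $\alpha_1,\alpha_2>0$. Assume {\rm(G1)} or {\rm(G2)}, and that the targets satisfy \eqref{ass} for some $s\ge s_1$. Then for every $y_0\in L^2(\Omega)$ there are a leader and an associated Nash equilibrium for which \eqref{goal} holds. If $\alpha_1,\alpha_2>2T^2$, each leader has a unique equilibrium, and exactly one of the leaders achieving \eqref{goal} has minimal $L^2$ norm.
\end{thm}

\begin{proof}
Apply Proposition \ref{main} with $a=b=0$, and define the followers by \eqref{follower}. They form an equilibrium by Proposition \ref{nash}. If $\alpha_i>2T^2$, that proposition also shows that $f\mapsto z(T)$ is continuous and affine. The leaders achieving \eqref{goal} then form a nonempty closed affine subspace of $L^2(\O\times(0,T))$, which has a unique element of minimal norm.
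\end{proof}

\section{The semilinear case}

For nonlinear $F$ the costs need not be convex, and one uses the following weaker notion from \cite{AFS}.

\begin{de}
A pair $(v^1,v^2)$ is a \emph{Nash quasi-equilibrium} for $f$ if the derivative of $J_i$ with respect to $v^i$ vanishes at $(f;v^1,v^2)$ for $i=1,2$.
\end{de}

\subsection{The optimality system}

Given controls with state $y$, define $\phi^i$ by
\begin{equation}\label{adjoint}
L^*\phi^i=F'(y)\phi^i+(y-y_{i,d})1_{\O_{i,d}},\qquad\phi^i(T)=0.
\end{equation}
If $v^i$ is replaced by $v^i+k$, the state becomes $y+w$, where
\[
Lw=F(y+w)-F(y)+k1_{\O_i},\qquad w(0)=0.
\]
Gronwall's inequality gives $\|w\|+\|Lw\|\le C\|k\|$. Put $R=F(y+w)-F(y)-F'(y)w$. Testing \eqref{adjoint} with $w$ shows that $J_i$ changes by exactly
\begin{equation}\label{increment}
\iint_{\O_i\times(0,T)}(\phi^i+\alpha_iv^i)k\,dxdt+\iint_Q\phi^iR\,dxdt+\frac12\|w1_{\O_{i,d}}\|^2+\frac{\alpha_i}2\|k\|^2.
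\end{equation}
The second term is $o(\|k\|)$, because $\phi^i\int_0^1(F'(y+\tau w)-F'(y))\,d\tau\to0$ in $L^2(Q)$ as $k\to0$, by dominated convergence. So quasi-equilibria are characterized by \eqref{follower} and \eqref{adjoint}. In terms of $z$, they correspond to the solutions of \eqref{opt} with the potentials
\[
a_z=\int_0^1F'(\bar y+\tau z)\,d\tau,\qquad b_z=F'(\bar y+z).
\]

\subsection{From quasi-equilibrium to equilibrium}

This subsection is needed only for part (ii) of Theorem \ref{semilinear}.

\begin{pro}\label{equiv}
Assume \eqref{dim} and $F''\in L^\infty(\R)$. There is a constant $C$ such that a Nash quasi-equilibrium with state $y$ is a Nash equilibrium whenever
\[
\alpha_i\ge C\|F''\|_\infty\|(y-y_{i,d})1_{\O_{i,d}}\|,\qquad i=1,2.
\]
\end{pro}

\begin{proof}
We first show that
\begin{equation}\label{GN}
|u|_3^3\le C|Au|_2^2\,\|u\|_V\qquad\text{for }u\in D(A).
\end{equation}
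For $N\le5$ this follows from $V\subset L^3(\Omega)$ and $\|u\|_V\le C|Au|_2$. For $6\le N\le10$, put
\[
\nu=\frac{3(N-2)}N\in[2,3),\qquad\gamma=\frac{4(\nu-1)}{\nu^2}\le1.
\]
Then \eqref{dim} reads $\mu<\gamma\mu^*(N)$; in particular $V=H_0^1(\Omega)$. By density we may suppose that $Au$ is bounded. Let $u_n=\min(|u|,n)$. Testing $Au$ with $uu_n^{\nu-2}$ and using Hardy's inequality gives
\[
\Big(\gamma-\frac{\mu}{\mu^*(N)}\Big)\big|\nabla(uu_n^{\nu/2-1})\big|_2^2\le\int_\Omega|Au|\,|u|^{\nu-1}dx<\infty.
\]
By Sobolev's inequality and monotone convergence, $u\in L^3(\Omega)$ and $|u|_3^\nu\le C\int_\Omega|Au||u|^{\nu-1}$. H\"older's inequality then yields
\[
|u|_3^{2\nu}\le C|Au|_2^2\int_\Omega|u|^{2\nu-2}dx\le C|Au|_2^2\,|u|_3^{2\nu-3}\,|u|_{N/4}.
\]
Since $N/4\le2N/(N-2)$ for $N\le10$, this proves \eqref{GN}.

Integrating \eqref{GN} in time and using \eqref{energy}, we get
\[
\|w\|_{L^3(Q)}\le C\|Lw\|\le C\|k\|,\qquad \|\phi^i\|_{L^3(Q)}\le C\|L^*\phi^i\|\le C\|(y-y_{i,d})1_{\O_{i,d}}\|.
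\]
At a quasi-equilibrium the first term of \eqref{increment} vanishes. As $|R|\le\frac12\|F''\|_\infty w^2$, the assumption on $\alpha_i$ bounds the second term in absolute value by $\frac{\alpha_i}2\|k\|^2$. Hence \eqref{increment} is nonnegative for every $k$.
\end{proof}

\begin{remark}
The lower bound in Proposition \ref{equiv} must depend on the data. Suppose that $\O$, $\O_i$ and $\O_{i,d}$ all contain a ball $B$ with $0\notin B$. Take $F(y)=\cos y-1$, $y_0=0$, and a nonzero $\varphi\ge0$ in $C_c^\infty(B\times(0,T))$. For $y_{i,d}=-nL^*\varphi$ and $f=n(\alpha_1^{-1}+\alpha_2^{-1})\varphi$, there is a quasi-equilibrium with $y=0$ and $\phi^i=n\varphi$. For the deviation $k=L\varphi-F(\varphi)$ we have $w=\varphi$, and \eqref{increment} tends to $-\infty$ as $n\to\infty$.
\end{remark}

\subsection{Exact controllability to trajectories}

\begin{thm}\label{semilinear}
Let $F\in C^1(\R)$ with $F'$ bounded, and let $\alpha_1,\alpha_2>0$. Assume {\rm(G1)} or {\rm(G2)}, and that the targets satisfy \eqref{ass} for some $s\ge s_1$.
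\begin{enumerate}[(i)]
\item For every $y_0\in L^2(\Omega)$ there are a leader $f$, with $\|f\|\le C_sE$, and an associated Nash quasi-equilibrium for which \eqref{goal} holds.
\item If in addition \eqref{dim} holds, $F''\in L^\infty(\R)$ and $\alpha_1,\alpha_2\ge C_s\|F''\|_\infty E$, this pair is a Nash equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
With the constant of \eqref{bound}, the set $\mathcal B=\{z\in X:\|z\|_X\le C_sE\}$ is convex and compact in $L^2(Q)$. For $w\in\mathcal B$, let $\Lambda(w)$ consist of the functions $z$ for which some $(f,\phi^1,\phi^2)$ satisfies \eqref{opt} and \eqref{bound} with $a=a_w$ and $b=b_w$. This is a convex subset of $\mathcal B$, and it is nonempty by Proposition \ref{main}.

The graph of $\Lambda$ is closed. Indeed, let $w_n\to w$ and $z_n\to z$ in $L^2(Q)$, with $z_n\in\Lambda(w_n)$. Along a subsequence, $a_{w_n}\to a_w$ and $b_{w_n}\to b_w$ boundedly almost everywhere, the leaders converge weakly, and $z_n$, $\phi_n^1$, $\phi_n^2$ converge weakly in $X$ and strongly in $L^2(Q)$. So \eqref{opt} and \eqref{bound} pass to the limit.

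By the Kakutani--Glicksberg theorem \cite{Gli}, a set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if its graph is closed and its values are nonempty and convex. A fixed point $z\in\Lambda(z)$ gives (i), by Section 4.1. Since $\rho\ge1$, we also have $\|(y-y_{i,d})1_{\O_{i,d}}\|\le\|z\|+\|z_{i,d}\|\le C_sE$, with a constant that is uniform for $\alpha_i\ge1/M$. Proposition \ref{equiv} now gives (ii).
\end{proof}

Finally, we show that part (ii) needs a restriction on the dimension. The geometry below is compatible with (G2) and with the assumption $0\notin\overline{\O_{i,d}}$ made in \cite{LY}.

\begin{pro}\label{counter}
Let $N\ge11$, $\mu=0$ and $F(y)=\cos y$. Suppose that $\O_1\cap\O_2\cap\O_{1,d}\cap\O_{2,d}$ contains a ball $B$ disjoint from $\O$. There are targets satisfying \eqref{ass} for every $s$ such that, whenever $\alpha_1=\alpha_2>0$, no initial value and no leader admit a Nash equilibrium.
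\end{pro}

\begin{proof}
Let $(x_n,t_n)$ be a dense sequence in $D=B\times(T/3,2T/3)$, and fix $6<\beta<(N+2)/2$. The function
\[
g(x,t)=\sum_{n\ge1}2^{-n}\big(|x-x_n|^2+|t-t_n|\big)^{-\beta/2}
\]
belongs to $L^2(D)$. Take $y_{1,d}=-g$ and $y_{2,d}=g$ on $D$, and $y_{i,d}=\bar y$ elsewhere. Then \eqref{ass} holds, since $\rho$ is bounded on $D$.

Suppose that an equilibrium exists for $\alpha_1=\alpha_2=\alpha$. Constants in this proof may depend on it. With $\phi^\pm=\phi^1\pm\phi^2$, we have in $D$
\[
Ly=\cos y-\phi^+/\alpha,\qquad (L^*+\sin y)\phi^+=2y,\qquad (L^*+\sin y)\phi^-=2g.
\]
Interior $L^p$ and Schauder estimates, applied repeatedly to the first two equations, show that $y$ and $\phi^+$ are smooth in $D$. If $\cos y$ vanished throughout $D$, then $y$ would be a nonzero constant, while these two equations would give $\phi^+=0$ and $y=0$. So $\cos y$ is bounded away from zero on a neighbourhood $D'\Subset D$ of some $(x_n,t_n)$.

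For $w\in C_c^\infty(D')$, either follower can change the state by $\tau w$, using $k=\tau Lw-\cos(y+\tau w)+\cos y$. The quantity \eqref{increment} is nonnegative. Dividing it by $\tau^2$ and letting $\tau\to0$ gives
\[
\iint_Q\phi^iw^2\cos y\,dxdt\le C(\|w\|^2+\|Lw\|^2),\qquad i=1,2.
\]
Since $\phi^-=2\phi^1-\phi^+=\phi^+-2\phi^2$ and $\phi^+$ is bounded on $D'$, the same bound holds for $|\iint_Q\phi^-w^2\cos y|$. By polarization,
\begin{equation}\label{polar}
\Big|\iint_Q\phi^-w_1w_2\cos y\,dxdt\Big|\le C\sum_{l=1}^2(\|w_l\|^2+\|Lw_l\|^2),\qquad w_1,w_2\in C_c^\infty(D').
\end{equation}

Take $\varphi,\psi\in C_c^\infty(\R^{N+1})$ with $\varphi\ge0$, $\varphi\not\equiv0$ and $\psi=1$ on the support of $\varphi$. Put $\varphi_\varepsilon=\varphi((x-x_n)/\varepsilon,(t-t_n)/\varepsilon^2)$, and define $\psi_\varepsilon$ in the same way. For small $\varepsilon$ choose
\[
w_1=\varepsilon^2\,\frac{(L+\sin y)\varphi_\varepsilon}{\cos y},\qquad w_2=\psi_\varepsilon.
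\]
Then $|w_l|+|Lw_l|\le C\varepsilon^{-2}$ and the supports have measure $O(\varepsilon^{N+2})$, so the right-hand side of \eqref{polar} is $O(\varepsilon^{N-2})$. The left-hand side equals $2\varepsilon^2\iint_Dg\varphi_\varepsilon\ge c\,\varepsilon^{N+4-\beta}$ with $c>0$. As $\beta>6$, this is a contradiction for small $\varepsilon$.
\end{proof}

\end{document}
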